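\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{sciabstract}{\begin{quote}\bf}{\end{quote}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Correcting Functional Measurement Error with an Instrument That Depends on the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{sciabstract}
Instrumental variable corrections for wearable-device data assume that the instrument is unrelated to the measurement error, even when one sensor produces both. We show that a concurrent calibration model can make this assumption unnecessary, and we determine exactly when it does. The instrument and the error may have any finite amount of dependence, of unknown form. The regression function is then identified if and only if, on every set of times of positive measure, the square roots of the instrument's covariance eigenvalues have an infinite sum. A pathwise version of this condition is necessary and sufficient when the dependence is only required to have a density. One convex procedure, with no tuning parameter, estimates the calibration function consistently whenever the eigenvalue condition holds. We derive the minimax rate for the regression function. As the instrument becomes smoother, the dependence first costs nothing, then costs a power of the sample size, then permits only a logarithmic rate, and finally prevents identification. We also give finite-sample upper and lower testing bounds for every distribution of the instrument.
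\end{sciabstract}

\section*{Introduction}

An accelerometer gives each participant in a health study a curve $W(\cdot)$ of activity intensity over the day. This curve differs from the true intensity $X(\cdot)$ by an error that is itself a random function with unknown covariance. Regressing an outcome such as body mass index on $W(\cdot)$ therefore gives a biased estimate of the effect of activity.

One remedy is a second curve $Z(\cdot)$ that serves as an instrument \cite{tekwe,zoh}. Jadhav, Tekwe and Luan \cite{jtl} use step counts and relate them to true intensity through the concurrent model $X(t)=\theta(t)Z(t)+U(t)$. Their method requires step counts to be free of error and independent of the error in intensity, and they single this out as the most delicate of their instrument conditions. There is good reason to doubt the independence. Both curves come from the same device, so its position on the body and the wearer's gait affect both. Activities that the device misses, such as cycling, are also related to how much a person walks. In nutritional epidemiology, correlated person-specific errors are known to undermine corrections that assume independence \cite{kipnis}. This paper asks whether the effect of activity can be recovered without that assumption.

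The general theory of functional instruments keeps the assumption in the form of zero correlation \cite{florens}, including recent work that allows the instrument to be weak or irrelevant \cite{seo}. For scalar instruments, a bound on the violation gives bounds on the effect \cite{conley}. Point identification has been obtained when sufficiently many of several instruments are valid \cite{kang,li}, or when the violations are uncorrelated with instrument strength \cite{kolesar}. Here there is one instrument, and it may be correlated with the error at every time of day.

We replace independence by the requirement that the dependence be \emph{finite}, in either of two senses. The first is that the joint law of the instrument and the error has a density with respect to the product of the marginal laws. The second is that the $R^2$ values of the error's principal components, each regressed on the instrument, have a finite sum. For random vectors with a joint density, both requirements hold automatically and identify nothing. For random functions the situation is different.
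\begin{enumerate}
\item In each sense we find a necessary and sufficient condition for identification (Theorems \ref{t1} and \ref{t2}). It concerns only the roughness of the observed instrument. The error need not be smooth, stationary or Gaussian.
\item A single estimator of $\theta(\cdot)$ is consistent for every instrument that gives identification in the second sense. It uses no knowledge of the instrument's law or of the amount of dependence (Theorem \ref{t2}).
\item If the instrument's eigenvalues decay like $j^{-a}$ and the coefficient functions have $s$ derivatives, the minimax squared error for the regression function has order
\[
n^{-2s/(2s+a+1)}+\Big(\sum_{j\le n}j^{-a/2}\Big)^{-2}
\]
(Theorem \ref{t3}). The first term is the rate without measurement error \cite{hall,cardot}. A sufficiently rough instrument thus gives the same rate as observing $X(\cdot)$ itself, although it is invalid.
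\item For every instrument law and every sample size, one statistic governs whether two calibration functions can be told apart (Theorem \ref{t4}).
\end{enumerate}

The closest earlier ideas come from other problems. In spatial statistics, fine-scale variation is used to remove confounding that fades at high frequencies \cite{guan}. Datta and Stein \cite{datta} characterize when a scalar slope can be recovered from one realization of two Gaussian fields, in terms of their relative smoothness, and Huang \cite{huang} obtains minimax rates when confounding decays across known modes. Kneip, Liebl and Otto \cite{kneip} separate a concurrent effect from a linear integral effect of the same predictor. Because their nuisance term is a square integrable linear kernel, they can allow smooth predictors. Our nuisance term has no prescribed form or frequency content. Armstrong, Weidner and Zeleneev \cite{awz} estimate a scalar panel coefficient under a nuclear norm bound on the confounding, using linear weights with a small spectral norm. Our Step 1 is a function-valued version of their weights, and our test uses the same idea. What we add is that finite dependence is enough to control such weights, together with the exact identification conditions and the lower bounds under random sampling. Finally, the sum of square roots of eigenvalues appears in Steinwart's study \cite{steinwart} of when Gaussian paths lie in a reproducing kernel Hilbert space.

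\section{Methodology}

\subsection{Model}

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2[0,1]$, and $f\otimes f$ for the operator $x\mapsto\ip fx f$. Products of functions are pointwise. We observe $n$ independent copies of $(Y,W,Z)$ from the model of \cite{jtl},
\begin{equation}\label{model}
Y=\beta_0+\int_0^1\beta(t)X(t)\,dt+e,\qquad W=X+\widetilde U,\qquad X=\theta Z+U .
\end{equation}
Let $\mu$ be the law of $Z$ and $\Gamma$ its covariance operator. The following is assumed throughout.

\begin{assumption}\label{a1}
The variables $e,\|Z\|,\|U\|,\|\widetilde U\|$ have finite second moments, $\Gamma$ is injective, $\beta\in L^2$, and $\theta$ is bounded and almost everywhere nonzero. The conditional means $E(e\mid Z)$ and $E(U\mid Z)$ do not depend on $Z$.
\end{assumption}

Put $\gamma=\theta\beta$ and $N=U+\widetilde U$. Then
\begin{equation}\label{reduced}
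E(Y\mid Z)=\text{constant}+\ip\gamma Z,\qquad W=\theta Z+N .
\end{equation}
The first equation identifies $\gamma$. The difficulty is to recover $\theta$ from the second, since the measurement error $\widetilde U$, and hence $N$, may depend on $Z$. Least squares at time $t$ has the asymptotic bias $E\{N(t)Z(t)\}/E\{Z(t)^2\}$. We do not assume that the errors are centered, because a device that misses some activities is biased. In particular, $\theta$ cannot be read off from the ratio of the mean curves. When $EZ=0$, the counterexamples in Theorems \ref{t1}--\ref{t3} do have centered errors.

\medskip\noindent\underline{Amount of dependence}: Let $\zeta_1,\zeta_2,\dots$ be the principal component scores of $N$, standardized to mean zero and variance one. Define
\[
\kappa(N)^2=\sum_k\Var\{E(\zeta_k\mid Z)\}.
\]
The $k$th term is the $R^2$ of the nonparametric regression of $\zeta_k$ on the whole curve $Z$. The sum is the squared Hilbert--Schmidt norm of the contraction $E(\cdot\mid Z)$ on the span of the scores. Under the assumptions of \cite{jtl}, $\kappa(N)=0$. If $E(N\mid Z)$ is a combination of $d$ unknown curves whose coefficients are arbitrary functions of $Z$, then $\kappa(N)^2\le d$. By Bessel's inequality, $\kappa(N)^2$ never exceeds the $\chi^2$ divergence of the law of $(Z,N)$ from the product of its marginals. For jointly Gaussian curves it is the sum of the squared canonical correlations, which is at most twice the mutual information.

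\medskip\noindent\underline{Roughness}: For measurable $A\subset[0,1]$, let $\lambda_j(A)$ be the eigenvalues of $E(1_AZ\otimes1_AZ)$. Call $Z$ \emph{rough} if
\begin{equation}\label{rough}
\sum_j\lambda_j(A)^{1/2}=\infty\qquad\text{for every $A$ of positive measure.}
\end{equation}
Centering $Z$ changes the operator by rank one and does not affect \eqref{rough}. Call $Z$ \emph{pathwise rough} if there is no set $A$ of positive measure and Hilbert--Schmidt operator $S$ such that $1_AZ\in\Ran S$ almost surely. A pathwise rough instrument is rough: if the sum in \eqref{rough} is finite, one can take $S=\{E(1_AZ\otimes1_AZ)\}^{1/4}$.

\subsection{Two-Step Estimation Algorithm}

\underline{Step 1}: For bounded weight functions $\omega=(\omega_1,\dots,\omega_n)$, let
\begin{equation}\label{Q}
\Lambda(\omega)=n\sup_{\|x\|\le1}\sum_{i=1}^n\ip{\omega_i}x^2,\qquad
Q(\omega)=\Big\|1-\sum_{i=1}^n\omega_iZ_i\Big\|^2+\Lambda(\omega).
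\end{equation}
Thus $\Lambda(\omega)/n$ is the largest eigenvalue of the Gram matrix $(\ip{\omega_i}{\omega_k})_{i,k}$, and $Q$ is convex. Choose $\widehat\omega$, as a measurable function of $Z_1,\dots,Z_n$, with $\widehat Q:=Q(\widehat\omega)\le2\inf Q$. Such a choice exists because the infimum is positive and can be taken over a countable family of step functions. Set
\[
\widehat\theta(t)=\sum_{i=1}^n\widehat\omega_i(t)W_i(t).
\]

\noindent\underline{Step 2}: Let $\psi_1,\psi_2,\dots$ be an orthonormal basis. Regress $Y_i$ on an intercept and $\ip{\psi_1}{Z_i},\dots,\ip{\psi_p}{Z_i}$ by least squares, and use the slopes to form $\widehat\gamma=\sum_{j\le p}\widehat\gamma_j\psi_j$. When a bound $\theta\ge\underline\theta>0$ is available, set
\[
\widehat\beta=\widehat\gamma/\max(\widehat\theta,\underline\theta).
\]

\begin{remark}
If $\Lambda(\omega)$ is replaced by the trace of the Gram matrix, Step 1 becomes a separate ridge regression at each time. The largest eigenvalue forces the weights of different subjects to point in different directions of $L^2$. An error with finite dependence on $Z$ cannot follow all of these directions.
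\end{remark}

\begin{remark}
The concurrent form is essential. In the integral model $X(t)=\int\alpha(u,t)Z(u)\,du+U(t)$ of \cite[Remark 1]{jtl}, take a unit vector $b$, replace $X$ by $X+\ip bX b$ and $\beta$ by $\beta-\ip b\beta b/2$, and absorb the change in $\widetilde U$. The model keeps its form, the data are unchanged, and $\kappa(N)^2$ increases by at most one.
\end{remark}

\subsection{Hypothesis Test}

The hypothesis $\beta=0$ is equivalent to $\gamma=0$ and can be tested without $W$. The size and sign of the effect depend on $\theta$, so we consider
\[
H_0:\theta=\theta_0\qquad\text{against}\qquad H_1:\theta=\theta_0+\delta
\]
for given functions $\theta_0$ and $\delta$. Put $D_i=\delta Z_i$, and let $(\widehat\lambda_j,\widehat\phi_j)$ be the eigenpairs of $n^{-1}\sum_iD_i\otimes D_i$ with $\widehat\lambda_j>0$. Define
\begin{equation}\label{test}
\widehat T=\sum_j\widehat\lambda_j^{1/2},\qquad
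\widehat V=\frac1n\sum_{i=1}^n\sum_j\widehat\lambda_j^{-1/2}\ip{\widehat\phi_j}{D_i}\ip{\widehat\phi_j}{W_i-\theta_0Z_i}.
\end{equation}
The test rejects for large $\widehat V$. The statistic $\widehat T$ is the amount by which $H_1$ shifts $\widehat V$, and it depends only on the instruments.

\section{Asymptotic Properties}

We say that $\beta$ is \emph{identified at $\mu$} under an assumption if any two models that satisfy it, have instrument law $\mu$, and give the same law to $(Y,W,Z)$ have the same $\beta$. All proofs are in the Appendix. We begin with the qualitative notion of finite dependence.

\begin{assumption}\label{a2}
The law of $(Z,N)$ is absolutely continuous with respect to the product of its marginal laws.
\end{assumption}

The density is unrestricted. The assumption holds whenever the mutual information is finite. It also holds when $Z$ and $N$ are independent given an unobserved discrete variable, such as the position of the device, however strongly that variable affects each of them.

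\begin{theorem}\label{t1}
(a) Under Assumption \ref{a2}, $\beta$ is identified at $\mu$ if and only if $Z$ is pathwise rough. When it is not, two models with the same observed law have slopes of opposite sign on a set of positive measure.

(b) A Gaussian instrument is pathwise rough if and only if it is rough. In that case one subject determines $\theta$: there are maps $g_k:L^2\to L^2$, depending only on $\mu$, such that under Assumption \ref{a2}
\[
\ip{g_k(Z)}{fW}\longrightarrow\ip f\theta\quad\text{almost surely, for every bounded }f .
\]
\end{theorem}

For guarantees in finite samples we use the quantitative notion. It replaces Assumption \ref{a2} in the remaining results.

\begin{assumption}\label{a3}
For constants $0<\kappa,\sigma<\infty$, we have $\kappa(N)\le\kappa$ and $E\{N(t)^2\mid Z\}\le v(Z)$ for almost every $t$, where $Ev(Z)\le\sigma^2$.
\end{assumption}

The second condition holds if $E\|N\|_\infty^2\le\sigma^2$. It permits errors whose variance grows with activity. Neither constant is used by the estimator, and $\kappa$ need not be small.

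\begin{theorem}\label{t2}
(a) Under Assumption \ref{a3}, for every $\mu$ and every $n$,
\[
E\left(\frac{\|\widehat\theta-\theta\|^2}{\widehat Q}\right)\le\|\theta\|_\infty^2+\sigma^2(2+\kappa^2).
\]

(b) For any fixed $\kappa,\sigma>0$, the following are equivalent: (i) $Z$ is rough; (ii) $\widehat Q\to0$ almost surely; (iii) $\beta$ is identified at $\mu$ under Assumption \ref{a3}.
\end{theorem}

Step 1 is therefore consistent for every instrument at which identification holds, with no smoothness condition on $\theta$. If also $\theta\ge\underline\theta$, dominated convergence shows that $\widehat\beta$ is consistent whenever the ordinary regression estimate $\widehat\gamma$ is. Given upper bounds for $\|\theta\|_\infty$, $\sigma$ and $\kappa$, part (a) and Markov's inequality provide a finite-sample confidence ball for $\theta$ with radius proportional to $\widehat Q^{1/2}$.

We next determine the rate for $\beta$. Fix $a>1$ and $s>1/2$. Let $(\psi_j)$ be a boundary-corrected Daubechies wavelet basis \cite{cdv}, ordered by scale, with regularity greater than $\max(s,a/2)$. Then $\|f\|_s^2=\sum_jj^{2s}\ip f{\psi_j}^2$ defines a norm equivalent to that of the Sobolev space $H^s[0,1]$. Fix $L\ge\max(3,2\|1\|_s)$.

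\begin{assumption}\label{a4}
For all $f\in L^2$,
\[
L^{-1}\sum_jj^{-a}\ip f{\psi_j}^2\le\ip f{\Gamma f}\le L\sum_jj^{-a}\ip f{\psi_j}^2,\qquad
E\ip f{Z-EZ}^4\le L\ip f{\Gamma f}^2 .
\]
In addition, $\|\beta\|_s\le L$, $\|\theta\|_s\le L$, $\theta\ge1/L$ and $\Var(Y\mid Z)\le L$.
\end{assumption}

The first condition says that the reproducing kernel Hilbert space of $\Gamma$ is $H^{a/2}[0,1]$. The eigenfunctions of $\Gamma$ are unknown and no eigenvalue gaps are required. Gaussian Mat\'ern processes of smoothness $(a-1)/2$ are examples, and the Ornstein--Uhlenbeck process has $a=2$.

\begin{theorem}\label{t3}
Let $\mathcal P$ be the class of models satisfying Assumptions \ref{a1}, \ref{a3} and \ref{a4}, and put
\[
\rho_n=\sum_{j\le n}j^{-a/2},\qquad \varepsilon_n=n^{-s/(2s+a+1)}+\rho_n^{-1}.
\]
With $p=\lceil n^{1/(2s+a+1)}\rceil$ and $\underline\theta=1/L$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}P(\|\widehat\beta-\beta\|>K\varepsilon_n)=0 .
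\]
Conversely, for some $c>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\inf_{\check\beta}\sup_{\mathcal P}P(\|\check\beta-\beta\|\ge c\,\varepsilon_n)>0 .
\]
\end{theorem}

Let $a_s$ be the root in $(1,2)$ of $(2-a)(a+1)=2s(a-1)$. For example, $a_1\approx1.56$ and $a_2\approx1.37$. The theorem gives four regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Instrument & Minimax squared error & Cost of the dependence\\
\hline
$1<a\le a_s$ & $n^{-2s/(2s+a+1)}$ & none in rate\\
$a_s<a<2$ & $n^{-(2-a)}$ & a power of $n$\\
$a=2$ & $(\log n)^{-2}$ & only a logarithmic rate remains\\
$a>2$ & $1$ & no uniformly consistent estimator\\
\hline
\end{tabular}
\end{center}

The last result needs no regularity of the instrument. Fix $\mu$, and let the errors range over all laws with $E\|N\|^2\le\sigma^2$ and $\kappa(N)\le\kappa$. Let $\mathcal R_n$ be the infimum, over all tests of $H_0$ against $H_1$, of the sum of the worst-case type I and type II error probabilities. The tests may depend on $\mu$.

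\begin{theorem}\label{t4}
For every $\mu$, $\delta$, $n$ and $r>0$, with $q=P(\widehat T\le r)$,
\[
q-\frac{10\,r}{q\,\sigma\min(1,\kappa)}\ \le\ \mathcal R_n\ \le\ q+\frac{8\sigma^2(2+\kappa^2)}{r^2},
\]
where the lower bound is omitted if $q=0$. The test that rejects when $\widehat V>r/2$ satisfies the upper bound.
\end{theorem}

Consequently, along any sequence of instrument laws and alternatives, $\mathcal R_n\to0$ for all $\sigma,\kappa>0$ if and only if $\widehat T\to\infty$ in probability.

\section{Discussion}

In the concurrent model, the independence of the instrument and the measurement error can be exchanged for finite dependence together with a property of the observed instrument. The results also bear on how device data are prepared. Hourly averages, and spline fits with a fixed number of knots, lie in a finite-dimensional space and are never rough. These operations remove the information that protects against an invalid instrument, so Step 1 should be applied at the finest resolution at which the concurrent model is credible. Continuous observation is itself an idealization. Theorem \ref{t2}(a) uses only the equation $W=\theta Z+N$ and Assumption \ref{a3}, and it remains true for curves that are constant within epochs. There $\widehat Q$ does not tend to zero, but it can be computed before $W$ or $Y$ is examined.

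Some restrictions remain. We keep the conditions on $e$ and $U$ in Assumption \ref{a1}. Finite dependence also excludes dependence of undiminished strength at every time scale. Some such exclusion is unavoidable, since an error equal to a fixed multiple of $Z(t)$ cannot be distinguished from a change in $\theta$. Under Assumption \ref{a2} alone, we have constructed an estimator only for Gaussian instruments with known law. The work is theoretical, and the value of $\widehat Q$ for actual minute-level step counts remains to be examined.

\appendix

\section{Proof of Theorem 1}

In all counterexamples below, $\beta_0=0$, $U=0$, $\widetilde U=N$, and $e$ is standard normal and independent of everything else. The first lemma is a variant of the classical argument on admissible shifts of a measure on a Hilbert space \cite{skorohod}.

\begin{lemma}\label{shift}
Let $\nu$ be a finite Borel measure on $L^2$, and let $\Sigma=\int(1+\|x\|^2)^{-1}x\otimes x\,d\nu(x)$, which has finite trace. If a probability measure and its translate by $d$ are both absolutely continuous with respect to $\nu$, then $d\in\Ran\Sigma^{1/2}$.
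\end{lemma}

\pf{Proof} Let $P_0$ be the measure, $f_0$ its density and $f_1$ the density of its translate. For large $K$ the set
\[
B=\{x:\ \max(f_0(x),f_1(x+d),\|x\|,\|x+d\|)\le K\}
\]
has $P_0(B)>0$. For every $y\in L^2$,
\begin{align*}
P_0(B)\ip yd^2&\le2\int_B\ip yx^2dP_0(x)+2\int_B\ip y{x+d}^2dP_0(x)\\
&=2\int_B\ip yx^2f_0(x)\,d\nu(x)+2\int_{B+d}\ip yx^2f_1(x)\,d\nu(x)
\ \le\ 4K(1+K^2)\|\Sigma^{1/2}y\|^2 .
\end{align*}
Hence $\Sigma^{1/2}y\mapsto\ip yd$ is a well-defined bounded linear functional. The Riesz representation theorem gives $d\in\Ran\Sigma^{1/2}$. \done

\begin{lemma}\label{filter}
If $Z$ is rough and $\epsilon>0$, there is a map $g(z)=\sum_{j\le J}\ip{f_j}z u_j$, with $f_j\in L^2$ and $u_j$ bounded, such that
\[
E\ip{g(Z)}x^2\le\epsilon^2\|x\|^2\ \text{ for all }x\in L^2,\qquad\|E\{g(Z)Z\}-1\|\le\epsilon .
\]
\end{lemma}

\pf{Proof} Let $\mathcal K$ be the set of functions $E\{g(Z)Z\}$, as $g$ ranges over maps of this form that satisfy the first inequality. It is a convex subset of $L^2$. Suppose that the constant $1$ is not in its closure. By the separation theorem, there is a nonzero $\delta\in L^2$ with $\sup_{w\in\mathcal K}\ip\delta w<\infty$.

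Choose $c>0$ so that $A=\{|\delta|\ge c\}$ has positive measure. Let $(\lambda_j,\phi_j)$ be the eigenpairs of $E(1_AZ\otimes1_AZ)$ with $\lambda_j>0$. For integers $J$ and $K$, let $B=A\cap\{\max_{j\le J}|\phi_j|\le K\}$ and
\[
g(z)=\frac{\epsilon c\,1_B}{\delta}\sum_{j\le J}\lambda_j^{-1/2}\ip{\phi_j}z\phi_j .
\]
The variables $\lambda_j^{-1/2}\ip{\phi_j}Z$ are orthonormal and $|c1_B/\delta|\le1$, so $g$ satisfies the first inequality. Moreover,
\[
\ip\delta{E\{g(Z)Z\}}=\epsilon c\sum_{j\le J}\lambda_j^{1/2}\int_B\phi_j^2 .
\]
Letting $K\to\infty$ and then $J\to\infty$ makes this arbitrarily large, which is a contradiction. \done

\pf{Proof of Theorem \ref{t1}(a)} Suppose that two models with calibration functions $\theta$ and $\theta'$ give the same observed law, and put $\delta=\theta-\theta'$. Let $\nu$ be the sum of the laws of $W-\theta Z$ and $W-\theta'Z$. By Assumption \ref{a2}, for $\mu$-almost every $z$, the conditional laws of both variables given $Z=z$ are absolutely continuous with respect to $\nu$. The second is the translate of the first by $\delta z$. Lemma \ref{shift} gives $\delta Z\in\Ran\Sigma^{1/2}$ almost surely, with $\Sigma$ not depending on $z$.

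If $\delta\ne0$, some set $A=\{|\delta|\ge c\}$ with $c>0$ has positive measure. Then $1_AZ$ lies almost surely in the range of the Hilbert--Schmidt operator $x\mapsto(1_A/\delta)\Sigma^{1/2}x$. Pathwise roughness therefore forces $\theta=\theta'$. Since $\gamma$ is identified, so is $\beta=\gamma/\theta$.

Conversely, suppose that $1_AZ\in\Ran S$ almost surely, with $A$ of positive measure and $S$ Hilbert--Schmidt. Let $G$ be centered Gaussian with covariance $SS^*$, independent of $Z$. Consider the two models
\[
\theta=\beta=1,\quad N=G;\qquad\qquad\theta'=\beta'=1-2\cdot1_A,\quad N'=G+2\cdot1_AZ .
\]
Both give $W=Z+G$ and $Y=\int Z+e$. The Cameron--Martin space of $G$ is $\Ran S$, so the law of $N'$ given $Z$ is almost surely equivalent to the law of $G$ \cite{bogachev}. The marginal law of $N'$ is then also equivalent to that of $G$. Hence both models satisfy Assumption \ref{a2}. \done

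\pf{Proof of Theorem \ref{t1}(b)} Let $Z$ be Gaussian and rough. Apply Lemma \ref{filter} to $Z-EZ$ with $\epsilon=2^{-k}$, and let $g_k(z)$ be the resulting map evaluated at $z-EZ$. With $V=f\theta(Z-EZ)$,
\[
\ip{g_k(Z)}{fW}=\ip{g_k(Z)}V+\ip{g_k(Z)}{f(N+\theta EZ)} .
\]
The mean of the first term is within $2^{-k}\|f\theta\|$ of $\ip f\theta$. Write this term as $\sum_jx_jv_j$, where $x_j$ and $v_j$ are the coordinates of $g_k(Z)$ and $V$ along the principal components of $g_k(Z)$. The $x_j$ are uncorrelated with variances at most $4^{-k}$. The Gaussian fourth moment formula and Bessel's inequality bound the variance by
\[
\sum_jEx_j^2\,Ev_j^2+\sum_{j,l}(Ex_jv_l)^2\le2\cdot4^{-k}E\|V\|^2 .
\]
These bounds are summable, so the first term tends to $\ip f\theta$ almost surely.

Under the product of the laws of $Z$ and $N$, the second term has conditional second moment, given $N$, at most $4^{-k}\|f(N+\theta EZ)\|^2$. It therefore tends to zero almost surely under the product law. By Assumption \ref{a2}, it does so under the joint law as well.

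This proves the limit. In particular $\theta$ and $\beta$ are identified, so $Z$ is pathwise rough by part (a). The reverse implication was noted after \eqref{rough}. \done

\section{Proof of Theorem 2}

Lemma \ref{key} is used in all the upper bounds and Lemma \ref{pair} in the lower bounds.

\begin{lemma}\label{key}
Let $\omega_1,\dots,\omega_n\in L^2$ be measurable functions of $(Z_1,\dots,Z_n)$ with $\Lambda(\omega)\le1$. If $E\|N\|^2\le\sigma^2$ and $\kappa(N)\le\kappa$, then
\[
E\Big(\sum_i\ip{\omega_i}{N_i}\Big)^2\le\sigma^2(2+\kappa^2).
\]
Under Assumption \ref{a3}, the same bound holds for $E\|\sum_i\omega_iN_i\|^2$.
\end{lemma}

\pf{Proof} Write the Karhunen--Lo\`eve expansion as $N=\sum_{k\ge0}\zeta_kb_k$, where $\zeta_0=1$ and $b_0=EN$. Then $\sum_kb_k(t)^2=EN(t)^2$ for almost every $t$. Let $M_i=E(N_i\mid Z_i)=\sum_k\eta_{ik}b_k$, where $\eta_{ik}=E(\zeta_{ik}\mid Z_i)$. We have $E\sum_k\eta_{ik}^2\le1+\kappa^2$. By the Cauchy--Schwarz inequality,
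\[
\Big|\sum_i\omega_i(t)M_i(t)\Big|\le\{EN(t)^2\}^{1/2}B(t),\qquad B(t)^2=\sum_k\Big\{\sum_i\eta_{ik}\omega_i(t)\Big\}^2 .
\]
The Gram matrix of $\omega$ has norm at most $1/n$. Thus, for every sample, $\|B\|^2\le n^{-1}\sum_{i,k}\eta_{ik}^2$, and so $E\|B\|^2\le1+\kappa^2$. It follows that $E(\sum_i\ip{\omega_i}{M_i})^2\le\sigma^2(1+\kappa^2)$. Under Assumption \ref{a3} we have $EN(t)^2\le\sigma^2$, which gives the same bound for $E\|\sum_i\omega_iM_i\|^2$.

Given the instruments, the residuals $N_i-M_i$ are independent and centered, so all cross terms vanish. Since $\|\omega_i\|^2\le1/n$, the residuals add at most $n^{-1}\sum_iE\|N_i\|^2\le\sigma^2$ in the first case and at most $n^{-1}\sum_iEv(Z_i)\le\sigma^2$ in the second. \done

\begin{lemma}\label{pair}
Let $b_1,b_2,\dots\in L^2$ satisfy $\sum_j\|b_j\|^2<\infty$. Let $\eta_j(Z)$ and $h(Z)$ be scalar and $R(Z)$ be $L^2$-valued, with $E\sum_j\eta_j^2<\infty$ and $E\|R\|^2<\infty$. Take independent standard normal variables $\xi_0,\xi_1,\dots$, independent of $Z$, and put
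\[
N^1=\sum_{j\ge1}\xi_jb_j+\xi_0R,\qquad N^0=N^1+\sum_{j\ge1}\eta_jb_j .
\]
Then both errors satisfy
\begin{equation}\label{pairbounds}
\kappa(N)^2\le E\sum_j\eta_j^2,\qquad E\{N(t)^2\mid Z\}\le\Big(1+\sum_j\eta_j^2\Big)\sum_jb_j(t)^2+R(t)^2 .
\end{equation}
Suppose further that each of the values $z=Z_1,\dots,Z_n$ satisfies
\begin{equation}\label{split}
\delta z=\sum_j\eta_j(z)b_j+h(z)R(z).
\end{equation}
Then, given these values, the laws of $(\theta_0Z_i+N_i^0)_{i\le n}$ and $((\theta_0+\delta)Z_i+N_i^1)_{i\le n}$ are within total variation distance $\{\sum_ih(Z_i)^2/(2\pi)\}^{1/2}$.
\end{lemma}

\pf{Proof} Clearly $\kappa(N^1)=0$. Write the scores of $N^0$ as $\zeta_k=\ip{f_k}{N^0-EN^0}$. The covariance operator of $N^0$ dominates $\sum_jb_j\otimes b_j$. Hence, for every finite sequence $(x_k)$,
\[
\sum_j\Big\langle\sum_kx_kf_k,b_j\Big\rangle^2\le\Var\Big(\sum_kx_k\zeta_k\Big)=\sum_kx_k^2 .
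\]
The matrix $(\ip{f_k}{b_j})$ is therefore a contraction. As $E(\zeta_k\mid Z)=\sum_j\ip{f_k}{b_j}(\eta_j-E\eta_j)$, the bound on $\kappa(N^0)$ follows. The moment bound is the Cauchy--Schwarz inequality.

Under \eqref{split}, the second sample is obtained from the first by replacing $\xi_{0i}$ with $\xi_{0i}+h(Z_i)$. The total variation distance between the normal laws with identity covariance and means $0$ and $x$ is at most $|x|/\sqrt{2\pi}$. \done

\pf{Proof of Theorem \ref{t2}(a)} We have
\[
\widehat\theta-\theta=-\theta\Big(1-\sum_i\widehat\omega_iZ_i\Big)+\sum_i\widehat\omega_iN_i .
\]
Let $\omega=\widehat\omega/\Lambda(\widehat\omega)^{1/2}$, with $\omega=0$ if $\widehat\omega=0$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\widehat\theta-\theta\|^2\le\widehat Q\,\Big(\|\theta\|_\infty^2+\Big\|\sum_i\omega_iN_i\Big\|^2\Big).
\]
Now apply Lemma \ref{key}. \done

\pf{Proof of Theorem \ref{t2}(b)} Assume (i). Take $g$ from Lemma \ref{filter} and let $\omega_i=g(Z_i)/n$. By the strong law of large numbers, $\sum_i\omega_iZ_i\to E\{g(Z)Z\}$ in $L^2$. Likewise $\Lambda(\omega)$, which is the operator norm of $n^{-1}\sum_ig(Z_i)\otimes g(Z_i)$, has a limit of at most $\epsilon^2$. So $\limsup\widehat Q\le4\epsilon^2$ almost surely for each $\epsilon$, which is (ii).

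If (ii) holds, part (a) shows that $\widehat\theta$ is consistent. Hence $\theta$ and $\beta=\gamma/\theta$ are identified, which is (iii).

Finally, suppose that \eqref{rough} fails on $A$, and let $(\lambda_j,\phi_j)$ be the corresponding eigenpairs. The function $\sum_j\lambda_j^{1/2}\phi_j^2$ is integrable, so it is bounded on some $B\subset A$ of positive measure. Apply Lemma \ref{pair} with $\theta_0=1$ and
\[
\delta=c^21_B,\qquad b_j=c\lambda_j^{1/4}\phi_j1_B,\qquad\eta_j=c\lambda_j^{-1/4}\ip{\phi_j}Z,\qquad h=0,\qquad R=0 .
\]
Then \eqref{split} holds almost surely and $E\sum_j\eta_j^2=c^2\sum_j\lambda_j^{1/2}$. By \eqref{pairbounds}, both errors satisfy Assumption \ref{a3} when $c>0$ is small. Taking $\beta=1/\theta$ in each model gives different slopes and the same law of $(Y,W,Z)$. So (iii) fails. \done

\section{Proof of Theorem 3}

Constants $c,C>0$ depend only on $a,s,L,\sigma,\kappa$ and the basis. The wavelets satisfy, for almost every $t$ and a fixed $l_0$,
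\begin{equation}\label{wave}
\sum_{l\le j<2l}|\psi_j(t)|\le C\sqrt l\quad(l\ge1),\qquad\sum_{j\le l}\psi_j(t)^2\ge cl\quad(l\ge l_0).
\end{equation}
The first bound follows from scaling and compact support. For the second, the kernel $K_l$ of the projection on the complete scales among $\psi_1,\dots,\psi_l$ reproduces constants, and $K_l(t,\cdot)$ has support of length at most $C/l$. Thus $1=\{\int K_l(t,u)\,du\}^2\le(C/l)K_l(t,t)$. Summation by parts and summation over dyadic blocks now give, for $k\ge l_0$,
\begin{equation}\label{wave2}
c\rho_k\le\sum_{j\le k}j^{-a/2}\psi_j(t)^2\le C\rho_k,\qquad\sum_{j>k}j^{-a/2}|\psi_j(t)|\le Ck^{(1-a)/2}.
\end{equation}
We also use $\rho_k\ge k^{1-a/2}$, $\rho_n^2\le Cn$, and $\rho_k\ge(k/n)\rho_n$ for $k\le n$.

We need the following consequence of \cite[Theorem 1.1]{oliveira}. For each $H$ there is $c>0$ with this property: if $x_1,\dots,x_n$ are i.i.d.\ vectors of dimension at most $cn$ and $E(y'x_1)^4\le H\{E(y'x_1)^2\}^2<\infty$ for all $y$, then $n^{-1}\sum_ix_ix_i'\ge\frac12Ex_1x_1'$ with probability at least $1-2e^{-cn}$.

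Let $m=\lfloor c_0n\rfloor$ with $c_0$ small, and write
\[
Z_i=EZ+\sum_{j\le m}z_{ij}\psi_j+R_i,\qquad z_{ij}=\ip{\psi_j}{Z_i-EZ}.
\]
Let $\bar z$ and $\widehat\Gamma_m$ be the sample mean and covariance matrix, with divisor $n$, of $z_i=(z_{ij})_{j\le m}$. Apply the quoted result to $x_i=(1,z_i')'$ with $H=8L$, and minimize the quadratic forms over the first coordinate. This shows that the event
\[
\mathcal E=\big\{\widehat\Gamma_m\ge(2L)^{-1}\operatorname{diag}(j^{-a})_{j\le m}\big\}
\]
has probability tending to one. This statement and all $O_p$ terms below are uniform over $\mathcal P$.

\begin{lemma}\label{Qrate}
$\widehat Q=O_p(\rho_n^{-2})$.
\end{lemma}

\pf{Proof} Work on $\mathcal E$. Let $k=\lfloor c_1m\rfloor$ with $c_1<1$ to be chosen, and define
\[
y(t)=\big(j^{-a/2}\psi_j(t)1\{j\le k\}\big)_{j\le m},\qquad g_i(t)=y(t)'\widehat\Gamma_m^{-1}(z_i-\bar z).
\]
Since $n^{-1}\sum_ig_i(t)g_i(u)=y(t)'\widehat\Gamma_m^{-1}y(u)$, we have
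\begin{equation}\label{gb}
\frac1n\sum_i\ip{g_i}x^2\le2L\|x\|^2,\qquad\frac1n\sum_ig_i(t)^2\le2L\sum_{j\le k}\psi_j(t)^2\le Ck .
\end{equation}
Because $\sum_ig_i=0$,
\begin{equation}\label{w}
w(t):=\frac1n\sum_ig_i(t)Z_i(t)=\sum_{j\le k}j^{-a/2}\psi_j(t)^2+\frac1n\sum_ig_i(t)R_i(t).
\end{equation}

Apply Assumption \ref{a4} to the partial sums of the expansion of $R_1(t)$, and then use Fatou's lemma along an almost everywhere convergent subsequence. With \eqref{wave2}, this gives $ER_1(t)^2\le v_m$ and $ER_1(t)^4\le Lv_m^2$ for almost every $t$, where $v_m=Cm^{1-a}$. Let $G=\{t:n^{-1}\sum_iR_i(t)^2\le2v_m\}$. By Chebyshev's inequality, the expected Lebesgue measure of $G^c$ is at most $L/n$.

On $G$, the last term in \eqref{w} is bounded in absolute value by
\[
C(km^{1-a})^{1/2}\le C(k/m)^{(a-1)/2}\rho_k .
\]
As $a>1$, we can fix $c_1$ so small that \eqref{wave2} gives $w\ge c\rho_n$ on $G$. Take $\omega_i=1_Gg_i/(nw)$. Then $\sum_i\omega_iZ_i=1_G$, and \eqref{gb} gives $\Lambda(\omega)\le C\rho_n^{-2}$. Therefore $\widehat Q\le2|G^c|+C\rho_n^{-2}$ on $\mathcal E$, and $1/n\le C\rho_n^{-2}$ completes the proof. \done

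\pf{Proof of the upper bound} For $s>1/2$, the space $H^s[0,1]$ is an algebra and embeds in the bounded functions. So $\|\gamma\|_s$, $\|\theta\|_\infty$ and $\|\beta\|_\infty$ are at most $C$. Theorem \ref{t2}(a) and Lemma \ref{Qrate} give $\|\widehat\theta-\theta\|=O_p(\rho_n^{-1})$.

The analysis of $\widehat\gamma$ is standard; compare \cite{cardot}. Let $\gamma^{(p)}$ be the projection of $\gamma$ on the first $p$ basis functions, and put $d_i=\ip{\gamma-\gamma^{(p)}}{Z_i-EZ}$. Then $\|\gamma-\gamma^{(p)}\|^2\le Cp^{-2s}$ and $Ed_i^2\le Cp^{-2s-a}$. For large $n$ we have $p\le m$. On $\mathcal E$, the leading $p\times p$ block of $\widehat\Gamma_m$ has an inverse with norm at most $2Lp^a$ and trace at most $2Lp^{a+1}$. The difference $\widehat\gamma-\gamma^{(p)}$ is the sum of the least squares slopes for the responses $d_i$ and $Y_i-E(Y_i\mid Z_i)$. The first has squared norm at most $2Lp^an^{-1}\sum_id_i^2=O_p(p^{-2s})$. The second has conditional mean squared norm at most $2L^2p^{a+1}/n$. Thus $\|\widehat\gamma-\gamma\|=O_p(n^{-s/(2s+a+1)})$.

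Truncating $\widehat\theta$ from below at $1/L$ does not increase its distance from $\theta$. Hence
\[
\|\widehat\beta-\beta\|\le L\|\widehat\gamma-\gamma\|+L\|\beta\|_\infty\|\widehat\theta-\theta\|=O_p(\varepsilon_n).
\]
\done

\pf{Proof of the lower bound} It suffices to treat the two terms of $\varepsilon_n$ separately. Let $Z=\sum_jj^{-a/2}\epsilon_j\psi_j$, where the $\epsilon_j$ are independent symmetric signs. This instrument satisfies Assumption \ref{a4}.

For the first term, take $\theta=1$, $N=0$ and $\beta_x=cp^{-s-1/2}\sum_{j=1}^px_j\psi_{p+j}$ for $x\in\{0,1\}^p$. These models are in $\mathcal P$ for small $c$. The Varshamov--Gilbert bound provides at least $2^{p/8}$ of them, including $x=0$, whose slopes are at mutual distance at least $cp^{-s}/\sqrt8$. Their Kullback--Leibler divergences from the model with $x=0$ are at most $nc^2p^{-2s-a}/2\le c^2p/2$. For small $c$, Fano's inequality \cite[Chapter 2]{tsybakov} gives a lower bound of order $p^{-s}$.

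For the second term, apply Lemma \ref{pair} with $\theta_0=1$, the constant $\delta=c^2/\rho_n$, and
\begin{gather*}
b_j=c\rho_n^{-1/2}j^{-a/4}\psi_j,\qquad\eta_j=c\rho_n^{-1/2}j^{-a/4}\epsilon_j\qquad(j\le n),\\
h=n^{-1/2},\qquad R=\sqrt n\,\delta\sum_{j>n}j^{-a/2}\epsilon_j\psi_j .
\end{gather*}
Identity \eqref{split} holds and $\sum_j\eta_j^2=c^2$. By \eqref{wave2}, $\sum_jb_j(t)^2\le Cc^2$ and $|R(t)|\le Cc^2n^{1-a/2}/\rho_n\le Cc^2$. So both errors satisfy Assumption \ref{a3} for a small fixed $c\le1$. Take $\beta=1/\theta$ in each model. Both models are in $\mathcal P$, and both have $Y=\int Z+e$. The two laws of the sample are within total variation distance $(2\pi)^{-1/2}<0.4$, while the slopes differ by at least $\delta/2$. Under one of the models, any estimator therefore has error at least $\delta/4$ with probability at least $0.3$. \done

\section{Proof of Theorem 4}

The lower bound must turn a property of the random sample into a single error law that is fixed before the sample is drawn. The decomposition we use is in the spirit of the noncommutative Rosenthal inequalities \cite{junge}, but we prove it directly. For a nonnegative operator $S$ of finite rank, let $F(S)=\tr S^{1/2}$ and $\Delta(S,d)=F(S+d\otimes d)-F(S)$.

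\begin{lemma}\label{dec}
We have $0\le\Delta(S,d)\le\|d\|$. Moreover $d=S^{1/4}u+d'$, where $u$ and $d'$ depend measurably on $d$ and
\[
\|u\|^2+\|d'\|\le7\Delta(S,d).
\]
\end{lemma}

\pf{Proof} Use the identity $\pi\sqrt x=\int_0^\infty\log(1+x/\tau^2)\,d\tau$ and the formula for the determinant of a rank-one update. They give
\[
\pi\Delta(S,d)=\int_0^\infty\log\{1+\varphi(\tau)\}\,d\tau,\qquad\varphi(\tau)=\ip d{(S+\tau^2I)^{-1}d}.
\]
The first claim follows from $0\le\varphi(\tau)\le\|d\|^2/\tau^2$.

The function $\varphi$ is nonincreasing. Let $\tau_0=\inf\{\tau>0:\varphi(\tau)\le1\}$. Since $\log(1+x)\ge\min(x,1)\log2$,
\begin{equation}\label{tau}
\tau_0+\int_{\tau_0}^\infty\varphi(\tau)\,d\tau\le\frac{\pi}{\log2}\Delta(S,d).
\end{equation}
Let $d'$ be the projection of $d$ on the eigenspaces of $S$ with eigenvalues at most $\tau_0^2$, including the null space. Let $u=S^{-1/4}(d-d')$, with the inverse taken on the remaining eigenspaces. For $\tau>\tau_0$ we have $\|d'\|^2/(\tau_0^2+\tau^2)\le\varphi(\tau)\le1$, so $\|d'\|\le\sqrt2\tau_0$. For an eigenvalue $\lambda>\tau_0^2$ we have $\int_{\tau_0}^\infty(\lambda+\tau^2)^{-1}d\tau\ge\pi/(4\sqrt\lambda)$, so $\|u\|^2\le(4/\pi)\int_{\tau_0}^\infty\varphi$. The result follows from \eqref{tau}, because $4/\pi<\sqrt2$ and $\sqrt2\pi/\log2<7$. \done

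\pf{Proof of the upper bound} The weights $\omega_i=n^{-1}\sum_j\widehat\lambda_j^{-1/2}\ip{\widehat\phi_j}{D_i}\widehat\phi_j$ satisfy $\Lambda(\omega)\le1$ and $\sum_i\ip{\omega_i}{D_i}=\widehat T$. Put $\Xi=\sum_i\ip{\omega_i}{N_i}$. Then $\widehat V=\Xi$ under $H_0$ and $\widehat V=\widehat T+\Xi$ under $H_1$. A type I error requires $|\Xi|\ge r/2$. A type II error requires $|\Xi|\ge r/2$ or $\widehat T\le r$. By Lemma \ref{key}, $P(|\Xi|\ge r/2)\le4\sigma^2(2+\kappa^2)/r^2$. \done

\pf{Proof of the lower bound} We may assume that the bound is positive, so that
\begin{equation}\label{small}
r\le q^2\sigma\min(1,\kappa)/10 .
\end{equation}
Let $D=\delta Z$, $K=r\sqrt n$, $S_0=0$ and $S_k=\sum_{i\le k}D_i\otimes D_i$. Then $q=P\{F(S_n)\le K\}$, and $F(S_k)$ is nondecreasing in $k$. For every sample,
\[
\sum_{k=1}^n1\{F(S_{k-1})\le K\}\min\{\Delta(S_{k-1},D_k),K\}\le2K .
\]
Indeed, the last term whose indicator equals one is at most $K$, and the earlier terms are bounded by a telescoping sum that is at most $K$. Each indicator has expectation at least $q$, and $D_k$ is independent of $S_{k-1}$. Taking expectations shows that there is a nonrandom $S$ of finite rank with
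\[
F(S)\le K,\qquad E\min\{\Delta(S,D),K\}\le\frac{2K}{nq}.
\]

On the event $\|D\|\le K$, write $D=S^{1/4}u+D'$ by Lemma \ref{dec}. Off this event, put $u=D'=0$. Since $\Delta(S,D)\le\|D\|$,
\[
E(\|u\|^2+\|D'\|)\le\epsilon:=\frac{14K}{nq}.
\]
Let $(\lambda_j,\phi_j)$ be the eigenpairs of $S$ with $\lambda_j>0$. Apply Lemma \ref{pair} with
\[
b_j=\frac{\sigma\lambda_j^{1/4}}{\sqrt{3K}}\phi_j,\qquad\eta_j=\frac{\sqrt{3K}}\sigma\ip u{\phi_j},\qquad h=\frac{(3\epsilon\|D'\|)^{1/2}}\sigma,\qquad R=\frac{D'}h,
\]
where $R=0$ if $D'=0$. Using \eqref{small} in the last inequality, we obtain
\[
\sum_j\|b_j\|^2\le\frac{\sigma^2}3,\qquad E\|R\|^2\le\frac{\sigma^2}3,\qquad E\sum_j\eta_j^2\le\frac{42r^2}{q\sigma^2}\le\min(1,\kappa^2).
\]
By \eqref{pairbounds}, both errors have $E\|N\|^2\le\sigma^2$ and $\kappa(N)\le\kappa$. Take $\beta=0$ in both models, so that the responses carry no information.

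Identity \eqref{split} holds for all subjects when $\max_i\|D_i\|\le K$. This event has probability at least $q$, because $F(S_n)\ge\max_i\|D_i\|$. Also $nEh^2\le3n\epsilon^2/\sigma^2=588r^2/(q\sigma)^2$. Given the instruments, the two error probabilities of any test sum to at least one minus the total variation distance. Averaging over the instruments gives
\[
\mathcal R_n\ge q-\Big(\frac{nEh^2}{2\pi}\Big)^{1/2}\ge q-\frac{10r}{q\sigma},
\]
which implies the stated bound. \done

\end{document}
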